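\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\wtA}{\widetilde{A}}
\newcommand{\wtT}{\widetilde{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Inverse properties of (near) Toeplitz central difference matrices of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Toeplitz matrices of central difference formulas for even-order derivatives. For every derivative order, order of accuracy and matrix size, we show that the inverse is entrywise positive and find the best bound for its maximum norm that does not depend on the order of accuracy. For the near Toeplitz matrices of the clamped beam, we prove positivity at every order of accuracy and determine the norm, which grows like $n^4$, to within $O(n)$. In the seven-diagonal case, the upper bounds of Kurmanbek, Erlangga and Amanbek are replaced by exact formulas.
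\end{abstract}

\noindent\textbf{Keywords.} Toeplitz, high-order finite differences, positive inverse, norm of inverse, clamped beam.

\section{Introduction}

Finite difference methods turn a boundary-value problem with constant coefficients into a system with a Toeplitz or near Toeplitz matrix. The signs of the entries of the inverse decide whether the method preserves positivity, and the norm of the inverse controls its stability. For narrow bands, both can be read off from explicit inverses; see, e.g., \cite{HP,Dow,KEA5,KEA3}. Every increase in accuracy adds two diagonals, however, and requires a new and longer formula.

We shall treat all orders of accuracy together. Let $m\ge1$ be an integer, put $s=2-2\cos\theta$, and expand
\[
\Big(\frac{\theta^2}{s}\Big)^m=\Big(\frac{\arcsin(\sqrt s/2)}{\sqrt s/2}\Big)^{2m}=\sum_{k\ge0}c_ks^k,\qquad |\theta|\le\pi .
\]
All $c_k$ are positive, with $c_0=1$ and $c_1=m/12$. The central difference formula of order $2q$ for $(-1)^md^{2m}/dx^{2m}$ has the symbol
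\begin{equation}\label{eq:symbol}
f=s^mg,\qquad g=g_q=\sum_{0\le k<q}c_ks^k .
\end{equation}
Its weights are the Fourier coefficients $\hat f_k$, and the $n\times n$ matrix $T_n=T_n(f)=[\hat f_{i-j}]$ has $2m+2q-1$ diagonals. We also allow $q=\infty$, for which $f=\theta^{2m}$ on $[-\pi,\pi]$.

The case $m=2$ occurs in the beam problem
\[
u''''=F(x,u),\quad x\in(0,1),\qquad u(0)=u'(0)=u(1)=u'(1)=0 .
\]
With $N=n+1$, the boundary conditions are imposed by extending $(u_1,\dots,u_n)$ to $\mathbb Z$ through $u_0=u_N=0$, $u_{-i}=u_i$ and $u_{i+2N}=u_i$. This defines a near Toeplitz matrix $\wtT_n$ by
\begin{equation}\label{eq:near}
(\wtT_nu)_i=\sum_{k\in\mathbb Z}\hat f_ku_{i-k},\qquad 1\le i\le n.
\end{equation}
The fixed-point iteration $\wtT_nu^{(l)}=N^{-4}F(u^{(l-1)})$ converges if the Lipschitz constant of $F$ in $u$ is less than $N^4/\|\wtT_n^{-1}\|_\infty$.

For $m=q=2$ and $n\ge7$, the matrices $A_n=6T_n$ and $\wtA_n=6\wtT_n$ have the interior row $(-1,12,-39,56,-39,12,-1)$, and $\wtA_n$ has the corner entries $68$ and $-40$. Kurmanbek, Erlangga and Amanbek \cite{KEA7} inverted these two matrices and gave, for $p\in\{1,2,\infty\}$, the bounds
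\begin{equation}\label{eq:old}
\|A_n^{-1}\|_p\le\frac{(n+1)^2(n+3)^2}{2304}+\frac{(n+1)^2}{432}+\frac{n+4}{24},\qquad
\|\wtA_n^{-1}\|_p\le\frac{N^4+14N^2}{2304}.
\end{equation}

In this paper, we prove for all $m$, $q$ and $n$ that $T_n^{-1}$ is entrywise positive and that
\begin{equation}\label{eq:beta}
\|T_n^{-1}\|_p\le\beta_{m,n}:=\frac{\big(\lfloor\frac{n+1}2\rfloor\big)_m\big(\lceil\frac{n+1}2\rceil\big)_m}{(2m)!},\qquad 1\le p\le\infty,
\end{equation}
where $(x)_m=x(x+1)\cdots(x+m-1)$. For $p\in\{1,\infty\}$, this bound is attained at $q=1$ and is asymptotically exact for every $q$. For the beam, we prove for all $q\ge2$ that $\wtT_n^{-1}$ is positive and that its maximum norm differs from $\lfloor N^2/4\rfloor^2/24$ by at most $N/36$. At $m=q=2$, these results remove the last two terms of the first bound in \eqref{eq:old} and replace $14N^2/2304$ by $N/216$ in the second. In this case we also compute both maximum norms exactly.

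The case $q=1$ is known: the norm of $T_n^{-1}$ is due to Hoskins and Ponzo \cite{HP}, and $\wtT_n$ is treated in \cite{KEA5}. A related sharp discrete Sobolev inequality, again for $q=1$, appears in \cite{HNOR}. For $q\le2$, positivity of $T_n^{-1}$ belongs to the theory of total positivity \cite{LM}. That approach needs a symbol with real zeros, and for $m=1,2$ the polynomial $g_3$ already has none. Inverse positivity of particular high-order schemes for second-order equations is proved in \cite{BH,LZ}. For a fixed symbol and $n\to\infty$, the link between $T_n^{-1}$ and the continuous Green's function is classical; see \cite{BW} and its references. We know of no earlier positivity result or sharp bound covering all orders of accuracy and all sizes. In the arXiv version of \cite{KEA7}, entrywise positivity is inferred from positive definiteness. This implication fails for general matrices, so we do not rely on the results of that paper.

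Section~\ref{sec:prelim} collects lemmas on the symbol and on Gegenbauer polynomials. The matrices $T_n$ and $\wtT_n$ are treated in Sections~\ref{sec:T} and~\ref{sec:near}. Section~\ref{sec:num} compares the bounds numerically, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $t=\cos(\theta/2)$, $\sigma=1-t^2=s/4$ and $\kappa=m/(m+3)$. For a symmetric matrix, $\|\cdot\|_p\le\|\cdot\|_1=\|\cdot\|_\infty$ by interpolation, so only the maximum norm has to be estimated.

\begin{lemma}\label{lem:g}
Let $g$ be given by \eqref{eq:symbol}. Then
\begin{enumerate}
\item[(i)] $|dg/d\theta|\le(2m/\pi)\,g$ for $|\theta|<\pi$;
\item[(ii)] $1/g\le1-\kappa\sigma$ if $q\ge2$;
\item[(iii)] $t^{2\ell}g\le1$ for every integer $\ell\ge m/3$, and $(1-\frac35\sigma)g\le1$ if $m=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=\theta/2\in(0,\pi/2)$, so that $g\le g_\infty=(x/\sin x)^{2m}$. The function $\csc^2x-x^{-2}=\sum_{l\ne0}(x+\pi l)^{-2}$ is even and convex on $(-\pi,\pi)$. Hence
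\begin{equation}\label{eq:csc}
0<\csc^2x-x^{-2}\le1-4/\pi^2<3/5 .
\end{equation}
We have $g'/g=\cot x\cdot\sum_{k<q}kc_ks^k\big/\sum_{k<q}c_ks^k$, and this weighted mean of $k$ grows with $q$. Thus $0\le g'/g\le g_\infty'/g_\infty=m(1/x-\cot x)$. By \eqref{eq:csc}, the last function increases to $2m/\pi$, which proves (i).

For (ii), $1/g\le1/(1+m\sigma/3)\le1-\kappa\sigma$ by convexity on $0\le\sigma\le1$. The first part of (iii) follows from
\[
(\sin x/x)^3\ge(1-x^2/6)^3\ge1-x^2/2+x^4/24\ge\cos x .
\]
For $m=1$, $1/g_\infty=1-\sigma(\csc^2x-x^{-2})$, and \eqref{eq:csc} gives the second part.
\end{proof}

Let $\langle X,Y\rangle=\frac1{2\pi}\int_0^{2\pi}XYs^m\,d\theta$, with norm $\|\cdot\|$. The orthonormal polynomials $P_k(t)$ are multiples of the Gegenbauer polynomials $C_k^{(m)}$. Put $u_k=P_k(1)>0$ and $R_k=P_k/u_k$. We use the following classical formulas \cite[\S\S4.7, 4.9]{Sz}:
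\begin{gather}
u_k^2=\frac{(m-1)!^2}{2\,(2m-1)!^2}\,\frac{(k+m)(k+2m-1)!}{k!},\qquad
2(k+m)\,tR_k=(k+2m)R_{k+1}+kR_{k-1},\label{eq:geg}\\
R_k=\sum_z\mu_k(z)e^{\ii z\theta/2},\qquad
\mu_k(z)=\binom kj\frac{(m)_j(m)_{j'}}{(2m)_k},\qquad j=\frac{k+z}2,\quad j'=\frac{k-z}2 .\label{eq:mu}
\end{gather}
Here $z\in\{-k,-k+2,\dots,k\}$, and we set $\mu_k(z)=0$ for $|z|>k$.

Let $K=n-1$, let $z_0\in\{0,1\}$ have the parity of $K$, and let $I_K=\{z_0,z_0+2,\dots,K\}$. The space $\cP_K$ is spanned by the $P_k$ with $k\in I_K$; spaces with a negative index are $\{0\}$. Finally, put
\[
D(X,Y)=\langle\sigma X,Y\rangle,\qquad w_k=u_k^2\,\frac{(k+2m)(k+2m+1)}{4(k+m)(k+m+1)}\ge\frac{u_k^2}4 .
\]
We write $D(X)$ for $D(X,X)$, and likewise for other bilinear forms.

\begin{lemma}\label{lem:geg}
The following holds.
\begin{enumerate}
\item[(i)] For $k,z\in I_K$, we have $\mu_k(z)\le\mu_k(z_0)$ and
\[
y^0(z):=\sum_{l\in I_K}u_l^2\mu_l(z)=\frac{\big(\frac{n+1+z}2\big)_m\big(\frac{n+1-z}2\big)_m}{(2m)!}\le y^0(z_0)=\beta_{m,n}.
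\]
Moreover, $w_K\mu_K(z_0)\le(m/n)\beta_{m,n}$.
\item[(ii)] If $X=\sum_{k\in I_K}\eta_ku_kP_k$ and $\eta_{K+2}=0$, then $D(X)=\sum_{k\in I_K}w_k(\eta_k-\eta_{k+2})^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:geg} and \eqref{eq:mu}, for $k\ge z$,
\[
u_k^2\mu_k(z)=\frac{m(k+m)(j+1)_{m-1}(j'+1)_{m-1}}{(2m)!}=\frac{(j+1)_m(j'+1)_m-(j)_m(j')_m}{(2m)!}.
\]
The sum in (i) therefore telescopes. The two comparisons with $z_0$ hold because each product $(j+l)(j'+l)$ decreases with $z^2$. With $b=K+2m\ge n+1$, the same formula gives
\[
\frac{w_K\mu_K(z_0)}{\beta_{m,n}}=\frac{mb(b+1)}{(b^2-z_0^2)(n+m)}\le\frac{mb}{(b-1)(n+m)}\le\frac mn .
\]

For (ii), consider the infinite symmetric matrix $D(u_kP_k,u_lP_l)$, with $k,l\equiv K \pmod 2$. By the recurrence in \eqref{eq:geg}, it is tridiagonal with $(k,k+2)$ entry $-w_k$. Its $k$-th row sum is the value of $\sigma u_kP_k$ at $t=1$, which is zero. This gives (ii).
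\end{proof}

For fixed $z\in I_K$, write $\mu_k=\mu_k(z)$. The norm bound will depend on the size of
\begin{equation}\label{eq:rho}
\rho_k=\frac1{w_k\mu_k^2}\sum_{\substack{0\le l<k\\ l\equiv k\ (\mathrm{mod}\ 2)}}w_l(\mu_l-\mu_{l+2})^2,\qquad k=z,z+2,\dots
\end{equation}

\begin{lemma}\label{lem:rho}
Let $z\in I_K$.
\begin{enumerate}
\item[(i)] If $m=1$, then $\rho_K\le2$.
\item[(ii)] If $m\ge2$, then $\rho_K\le1$.
\item[(iii)] If $m\ge7$, then either $\rho_K\le9/m^2$, or $\mu_k\le\mu_K$ for all $k\in I_K$.
\end{enumerate}
In addition, $\mu_k(z_0)$ decreases with $k\in I_K$.
\end{lemma}

\begin{proof}
For $k\ge z$, put $a=k+2$, $b=k+2m$ and $r_k=\mu_k/\mu_{k+2}$. From \eqref{eq:mu},
\begin{equation}\label{eq:r}
r_k=\frac{(a^2-z^2)\,b(b+1)}{(b^2-z^2)\,a(a-1)}=1+\frac{(a+b)\big(ab-(2m-1)z^2\big)}{(b^2-z^2)\,a(a-1)} .
\end{equation}
In particular $r_k>1$ if $z\le1$, which is the last assertion. From \eqref{eq:geg}, for all $k\ge0$,
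\begin{equation}\label{eq:omega}
\omega_k:=\frac{w_k}{w_{k+2}}=\frac{a(a-1)(a+b+4)}{(b+2)(b+3)(a+b)}\le\frac{a(a-1)(b+4)}{b(b+2)(b+3)}\le\frac{a(a-1)}{b(b+1)} .
\end{equation}
By definition, $\rho_z=0$ if $z\le1$, $\rho_z=\omega_{z-2}$ if $z\ge2$, and
\begin{equation}\label{eq:rec}
\rho_{k+2}=\omega_k\big(r_k^2\rho_k+(1-r_k)^2\big).
\end{equation}
The quotient in \eqref{eq:r} is largest at $z=0$, so $r_k\le(a+1)/(a-1)$. Therefore
\begin{equation}\label{eq:dec}
\rho_{k+2}\le\frac{a\big((a+1)^2\rho_k+4\big)}{(a-1)\,b(b+1)}\qquad\text{whenever } r_k>1 .
\end{equation}

(i) Here $\mu_k=1/(k+1)$ for $k\ge z$, and $8w_k=(k+1)(k+3)$. Hence $8w_K\mu_K^2\ge1$, and the terms with $l\ge z$ contribute at most $\sum_{l=z,z+2,\dots}4/((l+1)(l+3))=2/(z+1)$ to $\rho_K$. If $z\ge2$, the term $l=z-2$ adds at most $(z-1)/(z+1)$.

(ii) We use induction, starting from $\rho_z\le1$. If $r_k\le1$, then \eqref{eq:rec} preserves the bound $1$. If $r_k>1$ and $a\ge3$, then so does \eqref{eq:dec}, because $b\ge a+2$ and
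\[
(a-1)(a+2)(a+3)-a\big((a+1)^2+4\big)=2(a-3)(a+1)\ge0 .
\]
If $a=2$, then $\rho_0=0$ and \eqref{eq:dec} gives $\rho_2\le2/5$.

(iii) Let $k_*$ be the first of the indices $z,z+2,\dots$ with $r_k>1$. By \eqref{eq:r}, it exists and $r_k>1$ for all $k\ge k_*$. If $K\le k_*$, the second alternative holds. It remains to show that $\rho_k\le9/m^2$ for $k\ge k_*$.

We first prove this at $k=k_*$. If $z\le1$, then $k_*=z$ and $\rho_{k_*}=0$. If $z\ge2$, put $\xi_k=z^2/(k(k+2m-2))$. We claim that
\begin{equation}\label{eq:xi}
\rho_k\le2\xi_k^2,\qquad z\le k\le k_* .
\end{equation}
For $k=z$, this follows from \eqref{eq:omega}. Suppose it holds for some $k<k_*$. Then $a\ge4$ and $b\ge a+12$. Set
\[
\delta=1-r_k\in[0,1],\qquad\lambda=\frac{a^2}{b^2},\qquad\zeta=\frac{z^2}{a^2},\qquad
\Theta=\frac{\xi_k}{\xi_{k+2}}=\frac{ab}{(a-2)(b-2)} .
\]
By \eqref{eq:r}, $r_k\ge(1-\zeta)/(1-\lambda\zeta)$, that is, $\delta\le\zeta(1-\lambda+\lambda\delta)$. Since $\omega_k\le\lambda$ and $\lambda\zeta^2=\xi_{k+2}^2$, convexity of the square gives
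\[
\omega_k\delta^2\le\xi_{k+2}^2(1-\lambda+\lambda\delta^2).
\]
Next, $(a+8)(a-2)^2-a^2(a-1)=(5a-8)(a-4)\ge0$ and $(b+1)(b-2)^2\ge b^2(b-4)$. So, by \eqref{eq:omega},
\[
\frac ba\,\omega_k\Theta^2\le\frac{a^2(a-1)}{(a-2)^2}\cdot\frac{b^2}{(b+1)(b-2)^2}\le\frac{a+8}{b-4}\le1 .
\]
Thus $2\omega_k\Theta^2\le2\sqrt\lambda\le1+\lambda$, and \eqref{eq:rec} yields
\[
\rho_{k+2}\le\xi_{k+2}^2\big((1+\lambda)(1-\delta)^2+1-\lambda+\lambda\delta^2\big)\le2\xi_{k+2}^2 .
\]
This proves \eqref{eq:xi}. At $k=k_*\ge2$, we have $\xi_{k+2}<1/(2m-1)$ by \eqref{eq:r}, and $\Theta\le2(m+1)/m$. Hence $\xi_{k_*}\le2/m$ and $\rho_{k_*}\le8/m^2$.

Finally, let $k\ge k_*$ and $\rho_k\le9/m^2$. For $a\ge2$, we have $a(a+1)^2\le(a-1)(a+3)^2$ and $a\le2(a-1)$. Since $b\ge a+3+m$, \eqref{eq:dec} gives
\[
\rho_{k+2}\le\frac9{m^2}\cdot\frac{(a+3)^2+m^2}{b^2}\le\frac9{m^2}. \qedhere
\]
\end{proof}

\section{The Toeplitz case}\label{sec:T}

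We label the entries of $x\in\mathbb R^n$ by $z=2i-n-1$, writing $x(z)=x_i$, and associate with $x$ the function $X(\theta)=\sum_zx(z)e^{\ii z\theta/2}$. Then
\begin{equation}\label{eq:form}
x^TT_n(f)\,y=(X,Y)_f:=\frac1{2\pi}\int_0^{2\pi}X\overline Yf\,d\theta .
\end{equation}
In particular, $T_n$ is positive definite. It is also symmetric and centrosymmetric.

\subsection{Positivity of the inverse}

Positivity holds for a wider class of symbols than \eqref{eq:symbol}. The proof combines two standard tools from the theory of orthogonal polynomials on the unit circle: integration by parts against the weight, as in \cite{IW}, and the Szeg\H{o}--Levinson recursion \cite[Ch.~XI]{Sz}.

\begin{theorem}\label{thm:pos}
Let $f=s^mg$, where $m>0$ is real and $g$ is even, positive, $2\pi$-periodic and Lipschitz. Suppose that $|g'|\le Lg$ almost everywhere for some $L<m$. Then all entries of $T_n(f)^{-1}$ are positive, for every $n\ge1$. In particular, this holds for all symbols \eqref{eq:symbol}.
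\end{theorem}

\begin{proof}
Let $G_n=T_n(f)^{-1}$. The case $n=1$ is clear, so let $n\ge2$ and put $\alpha=(G_n)_{1,1}$, $\gamma=(G_n)_{1,n}$ and $\nu=(n-1)/2$. Positive definiteness gives $|\gamma|<\alpha$. We first show that $\gamma>0$.

Let $C$ and $\ii S$ be the functions associated with $G_n(e_n+e_1)$ and $G_n(e_n-e_1)$. They are a cosine sum and a sine sum with frequencies $\nu,\nu-1,\dots$:
\[
C=2(\alpha+\gamma)\cos\nu\theta+\cdots,\qquad S=2(\alpha-\gamma)\sin\nu\theta+\cdots .
\]
By \eqref{eq:form}, $(C,X)_f$ is the coefficient of $\cos\nu\theta$ in $X$, for any real cosine sum $X$ with these frequencies. Likewise, $(S,X)_f$ is the coefficient of $\sin\nu\theta$ in a real sine sum $X$. Now $S\cot(\theta/2)$ is such a cosine sum, and it has the same leading coefficient as $S$. Therefore
\begin{gather*}
(C,C)_f=2(\alpha+\gamma),\qquad (S,S)_f=(C,S\cot(\theta/2))_f=2(\alpha-\gamma),\\
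(C,S')_f+(S,C')_f=2\nu(\alpha-\gamma)-2\nu(\alpha+\gamma)=-4\nu\gamma .
\end{gather*}
The function $CSf$ is $2\pi$-periodic and absolutely continuous, and $f'=(m\cot(\theta/2)+g'/g)f$. Integrating $(CSf)'$ over a period and applying the Cauchy--Schwarz inequality, we get
\[
4\nu\gamma=2m(\alpha-\gamma)+(C,Sg'/g)_f\ge2m(\alpha-\gamma)-2L\sqrt{\alpha^2-\gamma^2}.
\]
Hence $(n-1+m)\gamma\ge(m-L)\alpha>0$.

Assume now that $G_{n-1}$ is positive. Let $x=G_ne_1$, let $v$ be $G_{n-1}e_1$ followed by a zero, and let a superscript $R$ denote reversal. We have $T_nv=e_1-\epsilon e_n$ for some $\epsilon$, so $v=x-\epsilon x^R$. The last entry shows that $\epsilon=\gamma/\alpha\in(0,1)$. Consequently $x=(v+\epsilon v^R)/(1-\epsilon^2)$ is positive, and so is
\[
G_n=\begin{pmatrix}G_{n-1}&0\\0&0\end{pmatrix}+\frac1\alpha\,x^R(x^R)^T .
\]
For the symbols \eqref{eq:symbol}, Lemma~\ref{lem:g}(i) allows $L=2m/\pi$.
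\end{proof}

\subsection{Bound of norms of the inverse}

We return to \eqref{eq:symbol}. By Theorem~\ref{thm:pos}, $\|T_n^{-1}\|_\infty$ is the largest entry of $y=T_n^{-1}(1,\dots,1)^T$, and $y(z)=y(-z)$. Vectors with this symmetry correspond exactly to the functions in $\cP_K$. Put
\[
U=\sum_{k\in I_K}u_kP_k,\qquad V_z=\sum_{k\in I_K}\mu_k(z)u_kP_k .
\]
For $X\in\cP_K$, we have $\langle U,X\rangle=X|_{t=1}=\sum_ix_i$ and, by \eqref{eq:mu}, $\langle V_z,X\rangle=x(z)$. Let $M$ be the operator on $\cP_K$ defined by $\langle MX,Z\rangle=\langle gX,Z\rangle$. By \eqref{eq:form}, the function associated with $y$ is $M^{-1}U$. Thus
\begin{equation}\label{eq:y}
y(z)=\langle V_z,M^{-1}U\rangle=y^0(z)-E(V_z,U),\qquad E(X,Z):=\langle X,(I-M^{-1})Z\rangle .
\end{equation}
To find the sign of $E(V_z,U)$, we compare $E$ with the explicit form $D$.

\begin{lemma}\label{lem:E}
Let $q\ge2$ and $\ell=\lceil m/3\rceil$. Then
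\[
\kappa D(X)\le E(X)\le\ell(2\ell+3)D(X),\qquad X\in\cP_K .
\]
For $X\in\cP_{K-2}$, we have $E(X)\le\kappa'D(X)$, where $\kappa'=3/5$ if $m=1$, $\kappa'=2$ if $2\le m\le6$, and $\kappa'=\ell(2\ell-1)$ if $m\ge7$.
\end{lemma}

\begin{proof}
We use
\begin{equation}\label{eq:var}
\langle X,M^{-1}X\rangle=\max_{Z\in\cP_K}\big(2\langle X,Z\rangle-\langle gZ,Z\rangle\big).
\end{equation}
Since $2XZ-gZ^2\le X^2/g$ pointwise, the lower bound for $E$ follows from Lemma~\ref{lem:g}(ii). For $X\in\cP_{K-2}$, take $Z=(1-\frac35\sigma)X$ if $m=1$, and $Z=t^2X$ if $2\le m\le6$. Lemma~\ref{lem:g}(iii) then gives the first two values of $\kappa'$.

For general $X\in\cP_K$, let $Z_1$ be the orthogonal projection of $t^\ell X$ onto $\cP_{K-\ell}$, and take $Z=t^\ell Z_1$ in \eqref{eq:var}. Since $t^{2\ell}g\le1$, we get $\langle X,M^{-1}X\rangle\ge\|Z_1\|^2$. Hence
\[
E(X)\le\big(\|X\|^2-\|t^\ell X\|^2\big)+\|t^\ell X-Z_1\|^2 .
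\]
The first term is at most $\ell D(X)$, because $1-t^{2\ell}\le\ell\sigma$. Write $X=\sum\eta_ku_kP_k$. As $t^\ell\cP_{K-2\ell}\subset\cP_{K-\ell}$ and $|t|\le1$, the second term is at most $\sum_{k>K-2\ell}\eta_k^2u_k^2$.

For $k=K-2i$, the number $\eta_k$ is a sum of $i+1$ differences $\eta_l-\eta_{l+2}$ with $l\ge k$. For these, $w_l\ge u_l^2/4\ge u_k^2/4$. Lemma~\ref{lem:geg}(ii) and the Cauchy--Schwarz inequality give $\eta_k^2u_k^2\le4(i+1)D(X)$. If $X\in\cP_{K-2}$, the last difference vanishes, and $i+1$ can be replaced by $i$. Summing over $0\le i<\ell$ gives the constants $\ell(2\ell+3)$ and $\ell(2\ell-1)$.
\end{proof}

\begin{theorem}\label{thm:norm}
Let $m,n\ge1$ and $1\le q\le\infty$, and let $\beta_{m,n}$ be given by \eqref{eq:beta}. Then $\|T_n^{-1}\|_p\le\beta_{m,n}$ for $1\le p\le\infty$. Furthermore,
\[
\Big(1-\frac{9m^3}n\Big)\beta_{m,n}\le\|T_n^{-1}\|_\infty\le\beta_{m,n},
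\]
with equality on the right for $q=1$.
\end{theorem}

\begin{proof}
If $q=1$, then $E=0$, and \eqref{eq:y} and Lemma~\ref{lem:geg}(i) give the equality, as in \cite{HP}.

Let $q\ge2$ and $z\in I_K$. Put $\mu=\mu_K(z)>0$ and $W=V_z-\mu U\in\cP_{K-2}$. By Lemma~\ref{lem:geg}(ii) and \eqref{eq:rho},
\[
D(U)=w_K,\qquad D(W,U)=0,\qquad D(W)=\rho_Kw_K\mu^2 .
\]
By Lemma~\ref{lem:E}, the form $H=E-\kappa D$ is positive semidefinite, and $H(W)\le(\kappa'-\kappa)D(W)$. Completing the square, we obtain
\[
E(V_z,U)=\kappa\mu w_K+\frac1\mu H\Big(\mu U+\frac W2\Big)-\frac{H(W)}{4\mu}
\ge\frac{\mu w_K}4\big(4\kappa-(\kappa'-\kappa)\rho_K\big).
\]
By \eqref{eq:y}, we thus have $y(z)\le y^0(z)\le\beta_{m,n}$ whenever
\begin{equation}\label{eq:crit}
(\kappa'-\kappa)\rho_K\le4\kappa .
\end{equation}

We check \eqref{eq:crit} with Lemma~\ref{lem:rho}. For $m=1$, it holds because $\kappa=1/4$, $\kappa'=3/5$ and $\rho_K\le2$. For $2\le m\le6$, it holds because $\kappa\ge2/5$, $\kappa'=2$ and $\rho_K\le1$. For $m\ge7$ and $\rho_K\le9/m^2$, it follows from
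\[
9\kappa'\le(m+2)(2m+1)\le\tfrac7{10}(4m^2+9)\le\kappa(4m^2+9).
\]
In the only remaining case, $\mu_k(z)\le\mu$ for all $k\in I_K$, so that $\|V_z\|\le\mu\|U\|$. By Lemmas~\ref{lem:geg}(i) and~\ref{lem:rho}, we also have $\mu\le\mu_K(z_0)\le\mu_k(z_0)$ for all $k\in I_K$. Since $g\ge1$ implies $\|M^{-1}\|\le1$,
\[
y(z)\le\|V_z\|\,\|U\|\le\mu\sum_{k\in I_K}u_k^2\le\sum_{k\in I_K}u_k^2\mu_k(z_0)=\beta_{m,n}.
\]
This proves the upper bound.

For the lower bound, take $z=z_0$. Then $D(V_z)=(1+\rho_K)w_K\mu^2\le3w_K\mu^2$. Lemmas~\ref{lem:E} and~\ref{lem:geg}(i), with $\ell\le m$, give
\[
E(V_z,U)\le\sqrt{E(V_z)E(U)}\le\sqrt3\,\ell(2\ell+3)\,w_K\mu\le\frac{9m^3}n\,\beta_{m,n}. \qedhere
\]
\end{proof}

For $m=q=2$, Theorem~\ref{thm:norm} gives $\|A_n^{-1}\|_p\le\beta_{2,n}/6\le(n+1)^2(n+3)^2/2304$.

\subsection{Exact norm for seven diagonals}

Let $\tau=\ln(4+\sqrt{15})$, so that $\cosh\tau=4$. Let $x_0=0$ for odd $n$ and $x_0=1/2$ for even $n$.

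\begin{theorem}\label{thm:exact}
Put $R=(n+3)/2$ and $\Lambda=2R(4R^2-1)/(6R-\sqrt{15}\tanh\tau R)$. Then $\|A_n^{-1}\|_\infty=Y(x_0)/144$, where
\[
Y(x)=(R^2-x^2)(5R^2+1-3\Lambda-x^2)+\Lambda\Big(1-\frac{\cosh\tau x}{\cosh\tau R}\Big).
\]
In particular, $\|A_n^{-1}\|_\infty=\big(n+3-\sqrt{5/3}\,\big)^4/2304+O(n^2)$.
\end{theorem}

\begin{proof}
Let $\delta^2$ be the central second difference. The stencil of $A_n$ is $\delta^4(6-\delta^2)$, and it maps $Y$ to the constant $144$. Direct calculation gives
\begin{gather*}
\delta^2Y(x)=12(x^2-R^2)+6\Lambda\Big(1-\frac{\cosh\tau x}{\cosh\tau R}\Big),\\
\tfrac12\big(Y(R+1)-Y(R-1)\big)=2R-8R^3+\Lambda\big(6R-\sqrt{15}\tanh\tau R\big)=0 .
\end{gather*}
Since also $Y(R)=\delta^2Y(R)=0$, the even function $Y$ vanishes at $\pm(R-1)$, $\pm R$ and $\pm(R+1)$. Hence the $i$-th row sum of $A_n^{-1}$ is $Y(x)/144$ at the grid point $x=i-(n+1)/2$.

As $\Lambda>0$, $\delta^2Y$ is a concave function of $x^2$. So there is $x_1\in[0,R]$ such that $\delta^2Y<0$ on $[0,x_1)$ and $\delta^2Y\ge0$ on $[x_1,R]$. For a grid point $x\in[0,R]$, summation over grid points $x'$ gives
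\[
Y(x+1)-Y(x)=\frac12\sum_{|x'|\le x}\delta^2Y(x')=-\sum_{x<x'\le R}\delta^2Y(x').
\]
The first expression is negative if $x<x_1$, and the second is nonpositive if $x\ge x_1$. The largest row sum therefore occurs at $x_0$, and it equals the norm by Theorem~\ref{thm:pos}. The expansion follows from $3\Lambda=4R^2+\frac23\sqrt{15}\,R+O(1)$.
\end{proof}

\section{The near Toeplitz case}\label{sec:near}

In this section, $m=2$, $2\le q\le\infty$ and $N=n+1\ge2$. We compare $\wtT_n^{-1}$ with the Green's function of the clamped beam on $[0,N]$,
\begin{equation}\label{eq:Gamma}
\Gamma(x,y)=\frac{x^2(N-y)^2\big(2x(N-y)+3N(y-x)\big)}{6N^3},\qquad x\le y .
\end{equation}
The difference is governed by the bounded function
\[
\chi=\frac1f-\varphi,\qquad\text{where}\quad\varphi(\theta)=\sum_{l\in\mathbb Z}\frac1{(\theta+2\pi l)^4}=\frac1{s^2}-\frac1{6s}.
\]
Here $1/\varphi$ is the symbol of the cubic spline scheme, whose inverse is known to reproduce $\Gamma$ on the grid \cite{BK}. For $q=2$, we have $\chi=1/(36+6s)\in[\frac1{60},\frac1{36}]$. Put $\psi=\chi-\frac1{60}$ if $q=2$ and $\psi=\chi$ if $q\ge3$. We write $\Var$ for the total variation on $0\le\theta\le\pi$.

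\begin{lemma}\label{lem:chi}
We have $|\psi|\le1/90$, $\Var\psi\le2/9$ and $\Var(s^2\psi/4)\le0.38$.
\end{lemma}

\begin{proof}
For $q=2$, $\psi$ decreases from $1/90$ to $0$, and all three bounds follow. Let $q\ge3$ and write $g=1+s/6+s^2\gamma(s)$, where $\gamma$ is increasing and $\gamma(0)=7/240$. Then
\begin{equation}\label{eq:chig}
\chi g=\frac1{36}-\Big(1-\frac s6\Big)\gamma .
\end{equation}
The function $\chi$ decreases as $q$ grows. For $q=3$, it equals $(7s-2)/(1440g)$, which is at most $1/90$ because $7s-2\le16(1+s/6)$. For $q=\infty$, it equals $-\sum_{l\ne0}(\theta+2\pi l)^{-4}$. This function is even and concave on $[-\pi,\pi]$, so it is at least $\pi^{-4}-1/48>-1/90$. Hence $|\chi|\le1/90$.

By \eqref{eq:chig}, $\gamma/g\le3(\frac1{36}+\frac1{90})=\frac7{60}$. Differentiating \eqref{eq:chig}, we get
\[
\frac{d\chi}{ds}\le\frac\gamma{6g}+\frac1{90}\,\frac{d\ln g}{ds}.
\]
As $\ln g\le\ln(\pi^4/16)<2$, the total increase of $\chi$ on $0\le s\le4$ is at most $\frac7{90}+\frac2{90}=\frac1{10}$. Thus $\Var\chi\le\frac2{10}+\frac2{90}=\frac29$. Finally, $s^2\chi=1/g-1+s/6$ has variation at most $1-16/\pi^4+2/3<1.52$.
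\end{proof}

\subsection{Inverse formula and positivity}

Consider vectors $\nu=(\nu_0,\dots,\nu_N)$ with zero sum. Put $\hat\nu(\theta)=\sum_i\nu_i\cos i\theta$, $\theta_k=\pi k/N$, and
\[
[\nu,\nu']_w=\frac1N\sum_{k=1}^{2N-1}w(\theta_k)\,\hat\nu(\theta_k)\,\hat\nu'(\theta_k).
\]
By discrete orthogonality, $|\nu|^2:=[\nu,\nu]_1=\nu_0^2+\nu_N^2+\sum_{i=0}^N\nu_i^2$. Moreover,
\begin{equation}\label{eq:CS}
\big|[\nu,\nu']_w\big|\le\sup|w|\;|\nu|\,|\nu'| .
\end{equation}
With the unit vectors $e_0,\dots,e_N$ and $\phi(x)=1-3(x/N)^2+2(x/N)^3$, define
\[
d=e_0-e_N,\qquad v_i=e_i-\phi(i)e_0-(1-\phi(i))e_N,\qquad1\le i\le n .
\]
Then $|d|=2$ and $|v_i|\le\sqrt3$.

\begin{lemma}\label{lem:inv}
The matrix $\wtT_n$ is symmetric and positive definite, and for $i\le j$,
\begin{equation}\label{eq:inv}
(\wtT_n^{-1})_{i,j}=\Gamma(i,j)+[v_i,v_j]_\chi-\frac{[v_i,d]_\chi\,[v_j,d]_\chi}{[d,d]_{1/f}} .
\end{equation}
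The last term is at most $1/(8N^3)$ in absolute value.
\end{lemma}

\begin{proof}
The sequence $U_\nu(i)=\frac1N\sum_{k=1}^{2N-1}\hat\nu(\theta_k)\cos(i\theta_k)/f(\theta_k)$ is even and $2N$-periodic. The stencil in \eqref{eq:near} maps it to $\nu_i$ for $1\le i\le n$, and $\sum_i\nu_i'U_\nu(i)=[\nu,\nu']_{1/f}$. Choose $\nu=v_j-cd$ with $[\nu,d]_{1/f}=0$. Then $U_\nu(0)=U_\nu(N)$, so $U_\nu-U_\nu(0)$ solves $\wtT_nu=e_j$. Pairing with $v_i$ gives
\begin{equation}\label{eq:schur}
(\wtT_n^{-1})_{i,j}=[v_i,v_j]_{1/f}-\frac{[v_i,d]_{1/f}\,[v_j,d]_{1/f}}{[d,d]_{1/f}} .
\end{equation}
This is a Schur complement of the Gram matrix of the independent vectors $v_1,\dots,v_n,d$, so it is symmetric and positive definite.

Similarly, $W_\nu(x)=\frac1N\sum_{k\in\mathbb Z\setminus\{0\}}\hat\nu(\theta_k)\cos(x\theta_k)/\theta_k^4$ has zero slope at $0$ and $N$. Its fourth derivative on $(0,N)$ consists of point masses $\nu_i$ at $i=1,\dots,n$, and $\sum_i\nu_i'W_\nu(i)=[\nu,\nu']_\varphi$. In particular, $W_d$ is a cubic with zero end slopes, hence a combination of $1$ and $\phi$. It follows that $[v_i,d]_\varphi=0$ for all $i$. Then $W_{v_j}(0)=W_{v_j}(N)$, so $W_{v_j}-W_{v_j}(0)$ is the clamped Green's function with pole $j$, and $[v_i,v_j]_\varphi=\Gamma(i,j)$. Substituting $1/f=\varphi+\chi$ in \eqref{eq:schur} gives \eqref{eq:inv}.

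Since $|\chi|\le1/36$, the numerator of the last term is at most $1/108$ in absolute value by \eqref{eq:CS}. The terms $k=1$ and $k=2N-1$, with $f(\theta_1)\le\theta_1^4$, give $[d,d]_{1/f}\ge8N^3/\pi^4$. It remains to note that $\pi^4<108$.
\end{proof}

\begin{theorem}\label{thm:posnear}
All entries of $\wtT_n^{-1}$ are positive, for every $n\ge1$ and $2\le q\le\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inv}, it suffices to consider $i<j$, so $N\ge3$. In this case $[v_i,v_j]_1\ge0$. Hence \eqref{eq:inv} gives
\[
(\wtT_n^{-1})_{i,j}\ge\Gamma(i,j)-\epsilon,\qquad\epsilon:=\big|[v_i,v_j]_\psi\big|+\frac1{8N^3}.
\]
By \eqref{eq:CS}, $\epsilon\le\frac1{30}+\frac1{216}<\frac1{26}$. We may therefore assume that $\Gamma(i,j)<1/26$.

For these entries we need a second estimate of $\epsilon$. Put $l=N-j$ and $Q=il$, so that $i+l\le Q+1$. From $v_i=e_i-e_0+(1-\phi(i))d$ and $v_j=e_j-e_N-\phi(j)d$,
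\[
[v_i,v_j]_\psi=[e_i-e_0,e_j-e_N]_\psi+(1-\phi(i))[d,e_j-e_N]_\psi-\phi(j)[v_i,d]_\psi .
\]
We have $1-\phi(i)+\phi(j)\le3(i^2+l^2)/N^2\le6Q^2/N^2$. By \eqref{eq:CS}, the last two terms thus contribute at most $(12\sqrt3/90)Q^2/N^2\le Q^2/(4N^2)$. The first term equals
\[
\frac1N\sum_{k=0}^{2N-1}(-1)^k\Psi(\theta_k)=\frac1{2N}\sum_{k=0}^{2N-1}(-1)^k\big(\Psi(\theta_k)-\Psi(\theta_{k+1})\big),
\]
where $\Psi=\psi\,(1-\cos i\theta)(1-\cos l\theta)$. Therefore
\begin{equation}\label{eq:eps}
N\epsilon\le\Var\Psi+\frac{Q^2}{4N}+\frac1{8N^2},
\end{equation}
while \eqref{eq:Gamma} gives
\begin{equation}\label{eq:Glow}
N\,\Gamma(i,j)\ge\frac{Q^2(j-i)}{2N}\ge\frac{Q^2}2\Big(1-\frac{Q+1}N\Big).
\end{equation}

Let $Q=1$. Since $(N-2)/(2N^2)>1/26$ for $3\le N\le10$, our assumption forces $N\ge11$. Here $\Psi=s^2\psi/4$. Lemma~\ref{lem:chi}, \eqref{eq:eps} and \eqref{eq:Glow} yield
\[
N\epsilon\le0.38+\frac1{44}+\frac1{968}<\frac9{22}\le N\,\Gamma(i,j).
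\]

Let $Q\ge2$. If $Q\ge N/2$, then \eqref{eq:Gamma} gives $\Gamma(i,j)\ge1/6$, which was excluded. So $Q\le(N-1)/2$, and \eqref{eq:Glow} gives $\Gamma(i,j)\ge Q^2/(6N)$. Hence $N>13Q^2/3>17$ and $(Q+1)/N<1/5$. Using \eqref{eq:Glow} again, $N\,\Gamma(i,j)\ge0.4\,Q^2$. On the other hand, by Lemma~\ref{lem:chi},
\[
\Var\Psi\le4\cdot\frac29+\frac{4(i+l)}{90}\le\Big(\frac29+\frac1{30}\Big)Q^2 ,
\]
and \eqref{eq:eps} gives $N\epsilon<0.3\,Q^2$. In both cases $\epsilon<\Gamma(i,j)$.
\end{proof}

\subsection{Bounds of norms of the inverse}

\begin{theorem}\label{thm:normnear}
Let $n\ge1$ and $2\le q\le\infty$. For $1\le p\le\infty$,
\[
\|\wtT_n^{-1}\|_p\le\|\wtT_n^{-1}\|_\infty=\frac1{24}\Big\lfloor\frac{N^2}4\Big\rfloor^2+\vartheta N,
\]
where $\frac1{60}\le\vartheta\le\frac1{36}$ if $q=2$, and $|\vartheta|\le\frac1{90}$ if $q\ge3$. For the seven-diagonal matrix, with $\tau$ and $x_0$ as in Theorem~\ref{thm:exact},
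\begin{equation}\label{eq:exactnear}
\|\wtA_n^{-1}\|_\infty=\frac1{144}\Big\lfloor\frac{N^2}4\Big\rfloor^2+\frac N{72\sqrt{15}}\cdot\frac{\cosh(\tau N/2)-\cosh\tau x_0}{\sinh(\tau N/2)} .
\end{equation}
\end{theorem}

\begin{proof}
The sequence
\[
y_i=\sum_{k=1}^{N-1}\frac{1-\cos i\theta_{2k}}{f(\theta_{2k})}
\]
is even and $N$-periodic, with $y_0=0$. For $1\le i\le n$, the stencil maps it to $-\sum_{k=1}^{N-1}\cos i\theta_{2k}=1$. So $y_1,\dots,y_n$ are the row sums of $\wtT_n^{-1}$, and the largest of them is the norm by Theorem~\ref{thm:posnear}.

We insert $1/f=\varphi+\chi$ and use the Fourier series
\[
\sum_{k\ne0}\frac{1-\cos2\pi kx}{(2\pi k)^4}=\frac{x^2(1-x)^2}{24},\qquad0\le x\le1 .
\]
This gives
\begin{equation}\label{eq:rows}
y_i=\frac{i^2(N-i)^2}{24}+\sum_{k=0}^{N-1}\chi(\theta_{2k})(1-\cos i\theta_{2k}).
\end{equation}
The weights $1-\cos i\theta_{2k}$ are nonnegative and sum to $N$. The first assertion now follows from the bounds for $\chi$.

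For $q=2$, we have $6\chi=1/(8-2\cos\theta)$, and
\[
\sum_{k=0}^{N-1}\frac{\cos i\theta_{2k}}{8-2\cos\theta_{2k}}=\frac{N\cosh(\tau(N/2-i))}{2\sqrt{15}\,\sinh(\tau N/2)},\qquad0\le i\le N .
\]
Indeed, both sides extend to the unique $N$-periodic sequence $x$ for which $8x_i-x_{i-1}-x_{i+1}$ is $N$ at multiples of $N$ and zero elsewhere. Both terms of \eqref{eq:rows} are thus largest at $|N/2-i|=x_0$. Division by $6$ gives \eqref{eq:exactnear}.
\end{proof}

Consequently, for every $q\ge2$, the fixed-point iteration for the beam converges whenever the Lipschitz constant of $F$ is less than $\big(\frac1{384}+\frac1{36N^3}\big)^{-1}$.

\section{Numerical examples}\label{sec:num}

Table~\ref{tab} evaluates the formulas for the seven-diagonal matrices. The exact norms come from Theorem~\ref{thm:exact} and \eqref{eq:exactnear}. The uniform bounds are those of Theorems~\ref{thm:norm} and~\ref{thm:normnear} (with $\vartheta=1/36$), divided by $6$. They hold for all $q\ge2$, and are still smaller than the bounds \eqref{eq:old} designed for $q=2$.

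\begin{table}[ht]
\centering
\begin{tabular}{r|rrr|rrr}
 & \multicolumn{3}{c|}{$\|A_n^{-1}\|_\infty$} & \multicolumn{3}{c}{$\|\wtA_n^{-1}\|_\infty$}\\
$n$ & exact & uniform & \eqref{eq:old} & exact & uniform & \eqref{eq:old}\\ \hline
7 & 2.403 & 2.778 & 3.384 & 1.806 & 1.815 & 2.167\\
17 & 52.701 & 56.250 & 57.875 & 45.627 & 45.646 & 47.531\\
97 & 41190.55 & 41684.03 & 41710.47 & 40033.69 & 40033.79 & 40091.70
\end{tabular}
\caption{Exact norms and upper bounds for $m=q=2$.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}

The Toeplitz matrix of a central difference formula for an even-order derivative has a positive inverse at every order of accuracy. The maximum norm of this inverse never exceeds that of the second-order formula. For the clamped beam, the near Toeplitz matrices also have positive inverses, and their scaled norms match the continuous values on the grid up to $O(N^{-3})$. Sharpness is claimed only for $p\in\{1,\infty\}$. Best bounds for other $p$, and boundary corrections for $m\ge3$, are not addressed here.

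\end{document}
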